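\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{property}{Property}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\mwcv}{\mathcal{W}_{\min}^v}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\Min}{Min}

\title{Scores based on the Sizes of Minimal Winning Coalitions:\\ the Factorial Cost of Strict Desirability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lexicographic Ranking based on Minimal winning coalitions (LRM) \cite{AFM22} describes a player by the numbers of her minimal winning coalitions of each size, and it agrees strictly with the desirability relation. We determine how far this description can be compressed. A \emph{score} is an arbitrary real function of one player's numbers, the same function being used in all simple games with $n$ players. We prove that the least number of values taken by a score that agrees strictly with desirability is $(e-1+o(1))(n-3)!$. If agreement is required only on weighted majority games, $n^{(1-o(1))n}$ values are still needed. On the class of all simple games, the latter bound also holds for unordered labels that only have to distinguish a player from a strictly less desirable one. By contrast, $2^{n-1}+1$ values suffice if one may use the composition of a player's minimal winning coalitions, and not just their sizes.\\

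\noindent
\textbf{keywords}: Desirability, Simple Games, Minimal Winning Coalitions, Ranking, Lower Bounds, Antichains
\end{abstract}

\section{Introduction}\label{intro}

The \textit{desirability relation} \cite{Isbell58,Zwicker99} is the least controversial way to compare two players of a simple game: $i$ is at least as desirable as $j$ when putting $i$ in the place of $j$ never turns a victory into a defeat. The Shapley-Shubik index \cite{Shapley54} and the Banzhaf index \cite{Banzhaf65} respect this relation. The Public Good Index (PGI) \cite{H82} and the Deegan-Packel index (DPI) \cite{Deegan78}, which count only minimal winning coalitions, do not \cite{Freixas97}. Freixas and Kurz \cite{FK16} repair the PGI by taking a convex combination with the Banzhaf index, and they show that most of the weight must then go to the latter.

Aleandri, Fragnelli and Moretti \cite{AFM22} propose a repair that uses minimal winning coalitions alone. They attach to each player a vector, called here her \textit{profile}, whose $k$-th entry is the number of her minimal winning coalitions of size $k$. Their \textit{Lexicographic Ranking based on Minimal winning coalitions} (\textit{LRM}) compares profiles lexicographically. They show that it agrees strictly with desirability, and they characterize it axiomatically. In threshold logic the profiles are the rows of the Winder matrix, and the agreement goes back to Winder \cite{Winder62} (see \cite[Chapter 8]{CH11}). More recent work links desirability to lexicographic social rankings \cite{AFM25} and computes such rankings from the full list of minimal winning coalitions \cite{FM26}, as was done for the Banzhaf index in \cite{KL10}.

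Before normalization, the PGI and the DPI are also functions of the profile, and each of them can be written with $O(n)$ bits in a game with $n$ players. The LRM needs $\Theta(n^2)$ bits per player. Our objective is to find out how much of this increase is imposed by desirability. We call \textit{score} any real function of a single player's profile. It may depend on $n$ but not on the game, and it need not be additive or given by a formula. The negative results cited above concern particular indices and their convex combinations, and we know of no earlier lower bound for arbitrary scores.

Our main result is that the least number of values of a score that agrees strictly with desirability on all simple games with $n$ players is
\[
\bigl(e-1+O(n^{-1/3})\bigr)\,(n-3)!.
\]
So the LRM can be replaced by a score with $n\log_2 n-\Theta(n)$ bits, and by nothing shorter. The cost comes from forgetting who the partners of a player are: a number between $0$ and $2^{n-1}$, computed from her own minimal winning coalitions, already agrees strictly with desirability.

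We then show that three natural relaxations do not remove the obstacle. If weak agreement is enough, but every additional minimal winning coalition must raise the score, the least number of values is $(1+o(1))(n-3)!$. If strict agreement is required only on weighted majority games, $(1-o(1))n\log_2 n$ bits are still necessary. As many bits are necessary, on the class of all simple games, when scores are replaced by unordered labels that must differ whenever one player is strictly more desirable than another.

Section \ref{pre} fixes the notation. Section \ref{sec:scores} introduces scores and reduces the problem to one about paths of profiles. The main result is proved in Section \ref{sec:main}. Sections \ref{sec:weighted} and \ref{sec:labels} deal with weighted majority games and with unordered labels, and Section \ref{sec:concl} contains final remarks.

\section{Preliminaries and notation}\label{pre}

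Let $N=\{1,\ldots,n\}$, with $n\geq5$. A \emph{simple game} on $N$ is a map $v:2^N\to\{0,1\}$ that is non-decreasing with respect to inclusion and satisfies $v(\varnothing)=0$ and $v(N)=1$. Coalitions of value $1$ are \emph{winning} and the others are \emph{losing}. For a family $\cF$ of sets, $\Min\cF$ is the family of its inclusion-minimal members, and $\cF$ is an \emph{antichain} if $\cF=\Min\cF$. We write $\mwcv$ for the family of minimal winning coalitions of $v$. Every non-empty antichain of non-empty coalitions equals $\mwcv$ for exactly one simple game $v$.

For $w\in\mathbb{R}^N_{\geq0}$ we put $w(S)=\sum_{i\in S}w(i)$. A simple game is a \emph{weighted majority game} if, for some such $w$ and some quota $q$, the winning coalitions are those with $w(S)\geq q$.

The \emph{desirability relation} is given by
\[
i\succeq^v j\quad\Leftrightarrow\quad v(S\cup\{i\})\geq v(S\cup\{j\})\mbox{ for all }S\subseteq N\setminus\{i,j\}.
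\]
Its asymmetric and symmetric parts are denoted by $\succ^v$ and $\sim^v$.

The \emph{profile} of player $i$ in $v$ is the vector $\theta_v(i)=(x_1,\ldots,x_n)$ with
\[
x_k=|\{W\in\mwcv: i\in W,\ |W|=k\}|.
\]
Let $\Theta_n$ be the set of all profiles that occur in simple games on $N$. We write $x>_Ly$ if the first non-zero entry of $x-y$ is positive, and $x\geq_Ly$ if $x>_Ly$ or $x=y$. The LRM ranks $i$ at least as high as $j$ when $\theta_v(i)\geq_L\theta_v(j)$.

The $k$-th unit vector is $\be_k$, and $\log$ is the logarithm to base $2$. We use the elementary bound $\binom{p}{k}\geq(p/k)^k$ and the \emph{LYM inequality} (see \cite{Lubell66}): every antichain $\cF$ on a set with $p$ elements satisfies
\begin{equation}\label{lym}
\sum_{S\in\cF}\binom{p}{|S|}^{-1}\leq1.
\end{equation}

\section{Scores and the desirability relation}\label{sec:scores}

\begin{definition}
A \emph{score} is a map $F:\Theta_n\to\mathbb{R}$. In a game $v$, it ranks $i$ at least as high as $j$ when $F(\theta_v(i))\geq F(\theta_v(j))$. Its \emph{number of values} is $|F(\Theta_n)|$.
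\end{definition}

The scores $\sum_kx_k$ and $\sum_kx_k/k$ give the rankings of the PGI and of the DPI. Since $\Theta_n$ is finite, the LRM is also given by a score. Equally desirable players have the same profile, so for scores the monotonicity axiom of \cite{AFM22} takes the following form.

\begin{property}[Desirable Monotonicity (DM)]
A score $F$ satisfies \emph{desirable monotonicity} on a class of games if
\[
i\succ^vj\ \Rightarrow\ F(\theta_v(i))>F(\theta_v(j))
\]
for all games $v$ in the class and all $i,j\in N$. When no class is named, we mean the class of all simple games on $N$.
\end{property}

Let $H(n)$ be the least number of values of a score satisfying DM. We write $x\to y$, and call $(x,y)$ an \emph{arc}, if $x=\theta_v(i)$ and $y=\theta_v(j)$ for some simple game $v$ and some players $i\succ^vj$. A \emph{path} is a sequence of consecutive arcs, and its \emph{length} is the number of arcs. Different arcs of a path may come from different games.

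\begin{example}\label{ex:path}
Let $n=5$. In the game with weights $(2,1,1,1,1)$ and quota $2$, player $1$ is strictly more desirable than player $2$, although the PGI and the DPI rank her lower. Player $1$ is also strictly more desirable than player $2$ in the game with
\[
\mwcv=\{\{1,2\},\{1,3\},\{1,4\},\{2,3\},\{2,4,5\}\}.
\]
The two games give the path $(1,0,0,0,0)\to(0,3,0,0,0)\to(0,2,1,0,0)$.
\end{example}

Relabelling the players does not change the arcs, so we fix two players $i,j$ and put $M=N\setminus\{i,j\}$. For a family $\cA$ on $M$, let $\cA^\uparrow$ consist of the subsets of $M$ that contain a member of $\cA$. A game $v$ determines three antichains on $M$:
\begin{align*}
\cA&=\{S\subseteq M:S\cup\{i\}\in\mwcv\},\\
\cB&=\{S\subseteq M:S\cup\{j\}\in\mwcv\},\\
\cC&=\{S\subseteq M:S\cup\{i,j\}\in\mwcv\}.
\end{align*}
We say that a pair $(\cA,\cC)$ of antichains on $M$ is \emph{admissible} if $\cC\cap\cA^\uparrow=\varnothing$. In that case
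\[
\cF(\cA,\cC)=\{S\cup\{i\}:S\in\cA\}\cup\{S\cup\{i,j\}:S\in\cC\}
\]
is an antichain, and $\theta(\cA,\cC)$ denotes the vector that counts its members by size.

\begin{proposition}\label{prop:arcs}
In any simple game, $i\succeq^vj$ if and only if $\cB^\uparrow\subseteq\cA^\uparrow$. Moreover, $x\to y$ if and only if $x=\theta(\cA,\cC)$ and $y=\theta(\cB,\cC)$ for some admissible pair $(\cA,\cC)$ and some antichain $\cB$ on $M$ with $\cB^\uparrow\subsetneq\cA^\uparrow$.
\end{proposition}
\begin{proof}
Let $i\succeq^vj$ and $S\in\cB$. Then $S$ loses and $S\cup\{i\}$ wins, so $S\in\cA^\uparrow$. Conversely, let $\cB^\uparrow\subseteq\cA^\uparrow$ and let $S\cup\{j\}$ be winning, with $S\subseteq M$. Then $S$ wins or $S\in\cB^\uparrow$, and in both cases $S\cup\{i\}$ wins. This proves the first claim and the ``only if'' part of the second.

For the ``if'' part, $\cF(\cA,\cC)\cup\{S\cup\{j\}:S\in\cB\}$ is a non-empty antichain of non-empty coalitions. In the corresponding game, $i$ and $j$ have profiles $x$ and $y$, and $i\succ^vj$ by the first claim.
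\end{proof}

Define the \emph{level} of a coalition $W\neq N$ as $n-1-|W|$, and write $x^{(r)}=x_{n-1-r}$ for $0\leq r\leq n-2$. The grand coalition can be ignored: if $N\in\mwcv$, then all players are equally desirable and have profile $\be_n$, so this profile lies on no arc.

\begin{definition}\label{def:step}
Let $(\cA,\cC)$ be admissible and let $S\in\cA$. A player $z\in M\setminus S$ is \emph{free} if $S$ is the only member of $\cA$ contained in $S\cup\{z\}$. Let
\[
\cB=\Min(\cA^\uparrow\setminus\{S\})=(\cA\setminus\{S\})\cup\{S\cup\{z\}:z\mbox{ is free}\}.
\]
The arc $\theta(\cA,\cC)\to\theta(\cB,\cC)$ is called a \emph{step of level} $r=|M\setminus S|$.
\end{definition}

A step of level $r$ with $d$ free players lowers $x^{(r)}$ by one, raises $x^{(r-1)}$ by $d\leq r$ when $r\geq1$, and changes nothing else.

\begin{proposition}\label{prop:height}
Every arc can be replaced by a non-empty path of steps with the same endpoints, and $H(n)-1$ is the largest length of a path.
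\end{proposition}
\begin{proof}
Represent the arc as in Proposition \ref{prop:arcs}. Some $S\in\cA$ lies outside $\cB^\uparrow$. The step at $S$ gives an antichain $\cA_1$ with $\cB^\uparrow\subseteq\cA_1^\uparrow=\cA^\uparrow\setminus\{S\}$, and $(\cA_1,\cC)$ is admissible. Repeating this, we reach $\cB$.

Each step decreases the profile lexicographically, so there are no cycles (this recovers the monotonicity of the LRM). A score satisfying DM takes distinct values along a path. Conversely, the largest length of a path starting at $x$, as a function of $x$, is a score satisfying DM.
\end{proof}

Before estimating $H(n)$, we give two terms of comparison.

\begin{proposition}\label{prop:bench}
\emph{(a)} Let $\sigma_v(i)\in\{0,\ldots,2^{n-1}\}$ be the number of coalitions that contain some $W\in\mwcv$ with $i\in W$. Then $i\sim^vj$ implies $\sigma_v(i)=\sigma_v(j)$, and $i\succ^vj$ implies $\sigma_v(i)>\sigma_v(j)$.

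\emph{(b)} Every score that gives the LRM in all simple games on $N$ takes $2^{\Theta(n^2)}$ values.
\end{proposition}
\begin{proof}
(a) We have $\sigma_v(i)=|\cA^\uparrow|+|\cA^\uparrow\cup\cC^\uparrow|$ and $\sigma_v(j)=|\cB^\uparrow|+|\cB^\uparrow\cup\cC^\uparrow|$. The claim follows from Proposition \ref{prop:arcs}.

(b) Clearly $|\Theta_n|\leq2^{n^2}$. For large $n$, put $h=\lceil\log n\rceil$ and split $M$ into a set $Q$ with $2h$ elements and a set $M'$ with $p=n-2-2h$ elements. Choose distinct $h$-subsets $Q_0,\ldots,Q_p$ of $Q$. The sets $Q_{|D|}\cup D$, with $D\subseteq M'$, form an antichain. Its subfamilies $\cA$ give $\prod_{k=0}^p(1+\binom pk)=2^{\Omega(n^2)}$ different vectors $\theta(\cA,\varnothing)$. Any two different subfamilies can serve as $\cA$ and $\cB$ in one game with $\cC=\varnothing$. The LRM never ties different profiles, so the score is injective on these vectors.
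\end{proof}

\section{The least number of values of a score}\label{sec:main}

We start with the lower bound, for which we need antichains with prescribed sizes. The possible size distributions of an antichain are characterized in \cite{Clements73,DGH74}, but a direct construction is enough here. From now on, $b=\lceil4\sqrt n\,\rceil$.

\begin{proposition}\label{prop:antichain}
Let $1\leq m\leq n$ and let $c_1,\ldots,c_m\in\{0,\ldots,n\}$. Every set with at least $c_1+m+3b$ elements carries an antichain consisting of exactly $c_k$ sets of size $k$, for $k=1,\ldots,m$.
\end{proposition}
\begin{proof}
Choose disjoint subsets $X_1,X_2,X_3,X_4$ and $\{z_1,\ldots,z_m\}$, with $|X_1|=c_1$ and $|X_2|=|X_3|=|X_4|=b$. We have $\binom b2\geq n$, $\binom b3\geq n$ and $\binom b4\geq n^2$. For $k\leq3$, take $c_k$ subsets of $X_k$ of size $k$. For $k\geq4$, take $c_k$ sets of the form $Q\cup\{z_1,\ldots,z_{k-4}\}$, where $Q$ is a $4$-subset of $X_4$ and no $Q$ is used twice in the whole construction. None of these sets contains another.
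\end{proof}

The path we construct behaves like a counter that is run down to zero. One coalition of level $r$ is exchanged for $r$ coalitions of level $r-1$. These overlap heavily, but the profile does not record the overlap. In the next game they can be moved apart, and each of them can again be exchanged at the full rate.

\begin{proposition}\label{prop:lower}
If $a=n-6b-4\geq1$, there is a path of length
\[
a\,(n-4)!\sum_{r=1}^{n-4}\frac1{r!}.
\]
Among its arcs, $a\,(n-4)!$ have the form $x\to x-\be_{n-2}$.
\end{proposition}
\begin{proof}
Start from $a\be_3$. Given the current vector $x\neq0$, let $k$ be the largest index with $x_k>0$, let $r=n-1-k$, and pass to
\[
y=\begin{cases}x-\be_k+r\,\be_{k+1}&\mbox{if }r\geq2,\\ x-\be_k&\mbox{if }r=1.\end{cases}
\]
Every vector obtained satisfies $x_3\leq a$ and $x_l\leq n-l$ for $4\leq l\leq n-2$, and its other entries vanish. In particular $x_{n-2}\leq2$. The process ends at $0$. It makes $a$ moves with $r=n-4$, and hence $a(n-4)!/r!$ moves for each $r=1,\ldots,n-4$. It remains to prove that $x\to y$ for each move.

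Put $h=3b+4$ and $x'=x-\be_k$. The coalitions of size at most $h$ counted by $x'$ will be shared by $i$ and $j$. Since $a+(h-2)+3b=|M|$, Proposition \ref{prop:antichain} gives an antichain $\cC$ on $M$ with $x'_l$ members of size $l-2$, for $3\leq l\leq h$.

Suppose that $r\geq2$. Choose $S\subseteq M$ with $|S|=k-1$, so that $|M\setminus S|=r$, and choose a two-element set $P\subseteq M\setminus S$. Since $2+(n-2-h)+3b=|M\setminus P|$, there is an antichain $\cD$ on $M\setminus P$ with $x'_l$ members of size $n-1-l$, for $h<l\leq n-2$. Let
\[
\cA=\{S\}\cup\{M\setminus D:D\in\cD\}.
\]
Each set $M\setminus D$ contains $P$, so it is contained in no set $S\cup\{z\}$. It has at most $|S|$ elements and differs from $S$, so it does not contain $S$. Thus $\cA$ is an antichain and all $r$ players of $M\setminus S$ are free. Members of $\cC$ have size at most $\min\{h,k\}-2$, so they are smaller than all members of $\cA$. Hence $(\cA,\cC)$ is admissible, $\theta(\cA,\cC)=x$, and the step at $S$ leads to $y$.

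Suppose that $r=1$, so that $k=n-2>h$. Take an antichain $\cD$ on $M$ with $x_l$ members of size $n-1-l$, for $h<l\leq n-2$, and let $\cA=\{M\setminus D:D\in\cD\}$. As before, $(\cA,\cC)$ is admissible and $\theta(\cA,\cC)=x$. Obtain $\cB$ from $\cA$ by deleting one member of size $k-1$. Proposition \ref{prop:arcs} gives $x\to y$.
\end{proof}

We now prove that this path is asymptotically as long as possible. Give a coalition of level $r$ the \emph{mass} $r!$, and define the mass of a profile as
\[
\Psi(x)=\sum_{r=0}^{n-2}r!\,x^{(r)}.
\]
A step never increases $\Psi$. Consider a path of steps starting at $x$, and let $\nu_s$ be the number of its steps of level $s$. Each of them uses up one unit of level $s$, which was either present in $x$ or created by a step of level $s+1$. Therefore $\nu_s\leq x^{(s)}+(s+1)\nu_{s+1}$, where $\nu_{n-1}=0$. Multiplying by $s!$ and iterating, we get
\begin{equation}\label{count}
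\nu_s\leq\frac{\Psi(x)}{s!}\qquad\mbox{for all }s\geq0.
\end{equation}
In the rest of this section, $E=(n-3)!$.

\begin{proposition}\label{prop:mass}
Let $\cF$ be an antichain of proper subsets of $N$, all containing a fixed set $P$. For $|P|=1,2,3$, the total mass of $\cF$ is at most, respectively,
\[
(n-1)E,\qquad\Bigl(1+\frac1{n-3}\Bigr)E,\qquad\frac{E}{n-4}.
\]
\end{proposition}
\begin{proof}
Put $p=n-|P|$. If $W\in\cF$ and $k=|W\setminus P|$, then $0\leq k\leq p-1$, so that $k!\,(p-k)\geq p-1$. The mass of $W$ is
\[
(p-1-k)!=\frac{p!}{k!\,(p-k)}\binom pk^{-1}\leq\frac{p!}{p-1}\binom pk^{-1}.
\]
By (\ref{lym}), applied on $N\setminus P$, the total mass is at most $p!/(p-1)$.
\end{proof}

\begin{example}\label{ex:additive}
Let $f_0=1$ and $f_r=1+rf_{r-1}$, so that $f_r\leq e\,r!$. The additive score $\Phi(x)=\sum_rf_rx^{(r)}$ decreases at every step, and so it satisfies DM. By Proposition \ref{prop:mass}, its values are integers between $0$ and $e(n-1)E$. For $n=5$ it is $16x_1+5x_2+2x_3+x_4$, and its values along the path of Example \ref{ex:path} are $16$, $15$ and $12$.
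\end{example}

The bound of Example \ref{ex:additive} is too large by a factor of order $n$. To close the gap we show that a profile of large mass cannot be exchanged at the full rate at low levels, and that steps of level $0$ are rare unless the mass is small.

\begin{proposition}\label{prop:low}
Let $n$ be large, $\epsilon=n^{-1/3}$ and $\rho=\lceil n^{1/3}\rceil$. Let $x\to y$ be a step of level $r\leq\rho$ with $d$ free players.

\emph{(a)} We have $\Psi(x)\leq(1+r-d+\epsilon)E$.

\emph{(b)} If $r=0$ and $\Psi(x)>\epsilon E$, then $y^{(s)}=0$ for all $s\leq\rho$.
\end{proposition}
\begin{proof}
Let $\cA,\cC,S$ be as in Definition \ref{def:step}.

(a) If $T\in\cA\setminus\{S\}$, then $T\setminus S\neq\varnothing$, and if $T\setminus S=\{z\}$, then $z$ is not free. So every member of $\cF(\cA,\cC)$ other than $S\cup\{i\}$ contains one of the following sets: the pair $\{i,j\}$; one of the $r-d$ pairs $\{i,z\}$ with $z\in M\setminus S$ not free; one of the $\binom r2$ triples $\{i,z,z'\}$ with $z,z'\in M\setminus S$. By Proposition \ref{prop:mass},
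\[
\frac{\Psi(x)}E\leq1+r-d+\frac{1+\rho}{n-3}+\frac{\binom\rho2}{n-4}+\frac{\rho!}E.
\]
The last three terms add up to $(\frac12+o(1))\epsilon$.

(b) Here $S=M$, so $\cA=\{M\}$ and $y=\theta(\varnothing,\cC)$. If $y^{(s)}>0$ for some $s\leq\rho$, then some $T\in\cC$ has $|M\setminus T|=s+1$. Every other member of $\cC$ meets $M\setminus T$. Applying Proposition \ref{prop:mass} to the triples $\{i,j,z\}$ with $z\in M\setminus T$, we obtain
\[
\Psi(x)\leq1+\rho!+\frac{(\rho+1)E}{n-4}\leq\epsilon E,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
The least number of values of a score satisfying DM on all simple games with $n$ players is
\[
H(n)=\bigl(e-1+O(n^{-1/3})\bigr)\,(n-3)!.
\]
\end{theorem}
\begin{proof}
Propositions \ref{prop:height} and \ref{prop:lower} give $H(n)\geq(e-1-O(n^{-1/2}))E$.

For the upper bound it is enough, by Proposition \ref{prop:height}, to consider a path of steps. Let $n$ be large and take $\epsilon,\rho$ as in Proposition \ref{prop:low}. Since the mass never increases, the path splits into four consecutive parts, possibly empty, according to the mass $\Psi$ at the beginning of each step:
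\[
\begin{array}{ll}
\mbox{(I)}\ \ \Psi>5E,&\mbox{(II)}\ \ (1+\epsilon)E<\Psi\leq5E,\\[2pt]
\mbox{(III)}\ \ \epsilon E<\Psi\leq(1+\epsilon)E,\qquad&\mbox{(IV)}\ \ \Psi\leq\epsilon E.
\end{array}
\]
We treat each non-empty part as a separate path, with first profile $x$ and with $\nu_s$ steps of level $s$.

\medskip\noindent
\emph{Parts (I) and (II).} Put $t=4$ in part (I) and $t=1$ in part (II). By Proposition \ref{prop:low}(a), a step of level $r\leq\rho$ has at most $r-t$ free players. Hence $\nu_s=0$ for $s<t$, and
\[
\nu_s\leq x^{(s)}+(s+1-t)\nu_{s+1}\qquad\mbox{for }t\leq s<\rho.
\]
Multiply by $(s-t)!$ and iterate up to level $\rho$. Using $\sum_rx^{(r)}\leq2^n$, and (\ref{count}) for $\nu_\rho$, we find
\[
(s-t)!\,\nu_s\leq2^n\rho!+\frac{(\rho-t)!}{\rho!}\Psi(x).
\]
By (\ref{count}), this inequality also holds for $s\geq\rho$. Dividing by $(s-t)!$ and summing over $s\geq t$, we see that the part has length $O(2^n\rho!+\rho^{-t}\Psi(x))$. We have $2^n\rho!=o(\epsilon E)$. Moreover, $\Psi(x)\leq nE$ in part (I) by Proposition \ref{prop:mass}, and $\Psi(x)\leq5E$ in part (II). So both parts have length $O(\epsilon E)$.

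\medskip\noindent
\emph{Part (III).} By (\ref{count}), $\sum_{s\geq1}\nu_s\leq(e-1)(1+\epsilon)E$. By Proposition \ref{prop:low}(b), a step of level $0$ is either the last one of the part or is followed by a step of level greater than $\rho$. Hence, by (\ref{count}) again,
\[
\nu_0\leq1+\sum_{s>\rho}\nu_s=O(E/\rho!)=O(\epsilon E).
\]

\noindent
\emph{Part (IV).} By (\ref{count}), its length is at most $e\,\epsilon E$.

\medskip
The four parts together have length at most $(e-1+O(\epsilon))E$.
\end{proof}

Desirability is often imposed only in a weak form. Call a score \emph{weakly monotone} if $i\succeq^vj$ implies $F(\theta_v(i))\geq F(\theta_v(j))$ in every simple game. Call it \emph{responsive} if $F(x)>F(y)$ whenever $x,y\in\Theta_n$ are different and $x\geq y$ in every entry. The scores of the PGI and of the DPI are responsive.

\begin{corollary}
The least number of values of a weakly monotone and responsive score is $(1+O(n^{-1/3}))(n-3)!$.
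\end{corollary}
\begin{proof}
Call an arc of the form $x\to x-\be_k$ a \emph{deletion}. Such a score never increases along an arc and decreases along a deletion. The lower bound therefore follows from Proposition \ref{prop:lower}.

For the upper bound, let $F(x)$ be the largest number of deletions on a path starting at $x$, except that $F(\be_n)=1$. This score is weakly monotone. Let $x\in\Theta_n$ have $x_k>0$, with $k<n$. Take a game in which $i$ has profile $x$, and a coalition $W\in\mwcv$ of size $k$ containing $i$. After relabelling, $j\notin W$. Proposition \ref{prop:arcs} with $\cB=\cA\setminus\{W\setminus\{i\}\}$ gives $x\to x-\be_k$. Since also $F(\be_n)>F(0)=0$, the score is responsive.

Finally, consider any path. Replacing its arcs by steps and using parts (I) and (II) above, we see that only $O(\epsilon E)$ of its arcs start at a mass greater than $(1+\epsilon)E$. Each deletion lowers the mass by at least one, so at most $(1+\epsilon)E$ of the other arcs are deletions.
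\end{proof}

\section{Weighted majority games}\label{sec:weighted}

The proof of Proposition \ref{prop:lower} rearranges coalitions freely, which a weighted majority game does not allow. We now build a counter inside this smaller class.

We describe the games by successive tie-breaking. Given $w^1,\ldots,w^4\in\mathbb{R}^N_{\geq0}$ and positive quotas $q_1,\ldots,q_4$, the condition
\begin{equation}\label{lexgame}
(w^1(W),\ldots,w^4(W))\geq_L(q_1,\ldots,q_4)
\end{equation}
is equivalent, for all $W\subseteq N$ and all large enough $\lambda$, to $\sum_s\lambda^{-s}w^s(W)\geq\sum_s\lambda^{-s}q_s$. So (\ref{lexgame}) defines a weighted majority game whenever $N$ satisfies it.

\begin{proposition}\label{prop:weighted}
Let $t,g,m$ be positive integers with $t\leq g$ and $2+2g+m(t+1)\leq n$. There is a path of length at least $\binom gt^m$ all of whose arcs come from weighted majority games.
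\end{proposition}
\begin{proof}
Choose disjoint subsets $G$, $U$, $K_1,\ldots,K_{m-1}$ and $\{p_1,\ldots,p_m\}$ of $M$, with $|G|=|U|=g$ and $|K_s|=t$. Put $K=K_1\cup\cdots\cup K_{m-1}$ and $Z=K\cup\{p_1,\ldots,p_m\}$, and let
\[
T_s=K_1\cup\cdots\cup K_{s-1}\cup\{p_s\},\qquad s=1,\ldots,m.
\]
All weights that we do not specify are zero.

\medskip\noindent
\emph{The fixed weights.} Let $w^1(i)=w^1(j)=q_1=1$. Let $w^2$ give distinct powers of $2$ to the players of $K$, and put
\[
q_2=2w^2(K)+1,\qquad w^2(p_s)=q_2-w^2(K_1\cup\cdots\cup K_{s-1}).
\]
A subset of $Z$ of weight exactly $q_2$ contains exactly one player $p_s$. Since the subsets of $K$ have distinct weights, it is $T_s$.

Let $w^3$ give the weights $2^{g+1}+2^s$, $s=1,\ldots,g$, to the players of $G$, and put $q_3=w^3(G)+1$. The subsets of $G$ have distinct even weights, and a subset with more elements is heavier. List the subsets with at least $t$ elements as $Y_1,\ldots,Y_J$, by decreasing weight. For $0\leq k\leq J$, put $\cY_k=\{Y_1,\ldots,Y_k\}$. Then $\cY_0$ is empty, and $\Min\cY_J$ consists of all $t$-subsets of $G$.

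\medskip\noindent
\emph{The states.} A \emph{state} is a vector $c\in\{0,\ldots,J\}^m$. Let $\mathcal{U}(c)$ be the family of the sets $S\subseteq M$ such that
\[
w^2(S)>q_2,\qquad\mbox{or}\qquad S\cap Z=T_s\mbox{ and }S\cap G\in\cY_{c_s}\mbox{ for some }s.
\]
Since $w^2$ is positive on $Z$ and the sets $Y_k$ are non-empty, its minimal members form the family
\[
\cA(c)=\Min\{T\subseteq Z:w^2(T)>q_2\}\ \cup\ \bigcup_{s=1}^m\{T_s\cup Y:Y\in\Min\cY_{c_s}\}.
\]
The first family in this union does not depend on $c$. Put $x(c)=\theta(\cA(c),\{\varnothing\})$.

\medskip\noindent
\emph{The arcs.} Fix a state $c$ and an index $l$ with $c_l\geq1$. Put $w^3(p_s)=q_3-\tau_s\geq0$, where
\[
\tau_s=\begin{cases}
w^3(Y_{c_l})&\mbox{if }s=l,\\
w^3(Y_{c_s})-1&\mbox{if }s\neq l\mbox{ and }c_s\geq1,\\
w^3(G)+1&\mbox{if }c_s=0.
\end{cases}
\]
For $Y\subseteq G$ we then have $w^3(T_s\cup Y)\geq q_3$ exactly when $Y\in\cY_{c_s}$. Since $\tau_s$ is odd for $s\neq l$, equality holds only for $s=l$ and $Y=Y_{c_l}$. Finally, choose $q_4\in\{t,g+1\}$, put $w^4(i)=q_4$, and put $w^4(z)=1$ for $z\in U$.

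Let $v$ be the weighted majority game defined by (\ref{lexgame}). All subsets of $M$ lose and $\{i,j\}$ is minimal winning, so $\cC=\{\varnothing\}$. For $S\subseteq M$, the coalition $S\cup\{i\}$ wins exactly when $S\in\mathcal{U}(c)$. The same holds for $S\cup\{j\}$, with one exception: if $S\cap(Z\cup G)=T_l\cup Y_{c_l}$, then $|S\cap U|\geq q_4$ is also required. Therefore $i\succ^vj$, $\cA=\cA(c)$, and
\[
\cB=\cA(c-\be_l)\cup\{T_l\cup Y_{c_l}\cup V:V\subseteq U,\ |V|=q_4\}.
\]
Indeed, the members of $\cA(c-\be_l)$ remain minimal because they avoid $U$. The other sets are minimal because, together with $j$, they meet all four quotas with equality, and each of their players has some positive weight.

With $q_4=g+1$ the second family is empty, and we obtain
\begin{equation}\label{plain}
x(c)\to x(c-\be_l).
\end{equation}
Suppose now that $l<m$, $c_{l+1}=0$ and $|Y_{c_l}|=t$, and take $q_4=t$. The second family then consists of $\binom gt$ sets of size $|T_l|+2t=|T_{l+1}|+t$. The same is true of $\{T_{l+1}\cup Y:Y\in\Min\cY_J\}$. Hence
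\begin{equation}\label{carry}
x(c)\to x(c-\be_l+J\be_{l+1}).
\end{equation}

\noindent
\emph{The path.} We claim that if $c_l=J$ and $c_s=0$ for all $s>l$, these arcs give a path of length at least $\binom gt^{m-l+1}$ from $x(c)$ to $x(c-J\be_l)$. For $l=m$, use (\ref{plain}) $J\geq\binom gt$ times. For $l<m$ we argue by downward induction, lowering $c_l$ one unit at a time. When $|Y_{c_l}|>t$, use (\ref{plain}). In each of the $\binom gt$ cases with $|Y_{c_l}|=t$, use (\ref{carry}) and then the path for $l+1$, which brings $c_{l+1}$ back to $0$. This proves the claim, and the case $l=1$ is the proposition.
\end{proof}

\begin{theorem}\label{thm:weighted}
If a score $F$ satisfies DM on the weighted majority games with $n$ players, then
\[
\log|F(\Theta_n)|\geq n\log n-2n\log\log n-O(n).
\]
\end{theorem}
\begin{proof}
For large $n$, apply Proposition \ref{prop:weighted} with $t=\lceil\log n\rceil$, $g=\lceil n/\log n\rceil$ and $m=\lfloor(n-2-2g)/(t+1)\rfloor$. The score takes distinct values along the path, so $\log|F(\Theta_n)|\geq mt\log(g/t)$. Here $mt=n-O(n/\log n)$ and $\log(g/t)=\log n-2\log\log n+O(1)$.
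\end{proof}

By Theorem \ref{thm:main}, the leading term $n\log n$ is exact. Counting the possible outcomes of several criteria gives the following consequence.

\begin{corollary}\label{cor:criteria}
Fix $C>0$, and let $G_1,\ldots,G_d$ be maps on $\Theta_n$, each with at most $2^{Cn}$ values. If a score that depends only on $(G_1(x),\ldots,G_d(x))$ satisfies DM on weighted majority games, then $d\geq(1/C-o(1))\log n$.
\end{corollary}

\begin{example}
The following maps take $2^{O(n)}$ values: the score of the PGI; the score of the DPI, because the least common multiple of $1,\ldots,n$ is $2^{O(n)}$; any entry of the profile; the position and value of its $s$-th non-zero entry. For large $n$, no score built from $o(\log n)$ of these satisfies DM on weighted majority games, whether it combines them by averaging, lexicographically or in any other way. The order $\log n$ in Corollary \ref{cor:criteria} is best possible, since the score $\Phi$ of Example \ref{ex:additive} has $O(\log n)$ digits in base $2^n$.
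\end{example}

\section{Unordered labels}\label{sec:labels}

One could try to avoid the previous bounds by giving each profile a short label, and letting the comparison of two labels depend on the labels of the other players or on the whole game. If players with equal labels are tied, strict agreement with desirability requires different labels at the two ends of every arc. A long path says nothing about such labels, so we construct a large set of profiles in which any two are joined by an arc.

\begin{theorem}\label{thm:labels}
Let $F$ be a map from $\Theta_n$ to an arbitrary set. Suppose that, in every simple game $v$ on $N$, $i\succ^vj$ implies $F(\theta_v(i))\neq F(\theta_v(j))$. Then
\[
\log|F(\Theta_n)|\geq n\log n-n\log\log n-O(n).
\]
\end{theorem}
\begin{proof}
For large $n$, put $g=\lceil n/\log n\rceil$ and $m=n-4-g-3b$. Let $X$ be the set of integer vectors with $0\leq x_l\leq g$ for $3\leq l\leq m+2$ and with all other entries zero. Since $\log|X|=m\log(g+1)\geq n\log n-n\log\log n-O(n)$, it suffices to prove that $x\to y$ for all $x,y\in X$ with $x>_Ly$.

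Let $k$ be the first index with $x_k\neq y_k$, and put $x'=x-\be_k$. Then $y_l\leq x'_l$ for $l\leq k$. Fix two players $p,p'\in M$. By Proposition \ref{prop:antichain}, there is an antichain on $M\setminus\{p,p'\}$ with $x'_l$ members of size $l-2$, for $3\leq l\leq m+2$. Add $p$ to each member and call the result $\cA'$. Choose $S\subseteq M\setminus\{p\}$ with $p'\in S$ and $|S|=k-1$, and put $\cA=\cA'\cup\{S\}$.

The set $M\setminus(S\cup\{p\})$ has $g+(m+2-k)+3b$ elements. So it carries an antichain $\cD$ with $y_l$ members of size $l-k$, for $k<l\leq m+2$ (if $k=m+2$, take $\cD=\varnothing$). Let $\cB$ consist of the sets $S\cup D$, with $D\in\cD$, together with $y_l$ members of $\cA'$ of size $l-1$ for each $l\leq k$.

Members of $\cA'$ contain $p$ and not $p'$, whereas $S$ and the sets $S\cup D$ contain $p'$ and not $p$. Hence $\cA$ and $\cB$ are antichains. Moreover, $\cB\subseteq\cA^\uparrow$ and $S\notin\cB^\uparrow$. Since $\theta(\cA,\varnothing)=x$ and $\theta(\cB,\varnothing)=y$, Proposition \ref{prop:arcs} gives $x\to y$.
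\end{proof}

\section{Conclusions}\label{sec:concl}

We have measured how much of a player's profile a score must retain in order to agree strictly with desirability. The LRM retains $\Theta(n^2)$ bits. On all simple games the optimum is $\log((n-3)!)+\log(e-1)+o(1)$ bits, and an explicit additive score comes within $\log n+O(1)$ bits of it. The leading term $n\log n$ is the same for scores on weighted majority games and for unordered labels on all simple games. In particular, for large $n$, no function of the profile that is as short as the PGI or the DPI can have the monotonicity of the LRM.

We have not determined the second-order terms in Theorems \ref{thm:weighted} and \ref{thm:labels}, where our bounds leave a gap of $O(n\log\log n)$ bits. It would be interesting to know whether weighted majority games alone force $n!/C^n$ values for some constant $C$, and how many values are needed when a score may also count a player's minimal blocking coalitions by size.

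\end{document}
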